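\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem*{cor*}{Corollary}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}

\title[The critical read length for metagenomics]{The critical read length in shotgun sequencing of many IID genomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In shotgun metagenomics, several genomes must be recovered from one pool of short reads. We study Herring's model, in which $M$ independent genomes, each consisting of $N$ IID letters from a fixed alphabet, are observed through the multiset of all their error-free reads of length $L$. We let $N\to\infty$ with $\log M=o(N)$. When the genomes share an arbitrary nondegenerate letter distribution, we determine the critical read length for identifiability to first order. It is the maximum of five quantities built from R\'enyi entropies. It reduces to $\log(MN\max(M,N))/H_2$ if $M\ge N$, if the letters are uniform, or if there are four letters and none has probability above $1/2$. The uniform case closes a gap left open by Levick and Shomorony. When the genomes have different distributions, with entropies bounded away from zero, we improve both of Herring's bounds on the read length needed for identifiability.
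\end{abstract}

\maketitle

\section{Introduction}

A metagenomic experiment sequences a whole community of organisms at once. Its output is a pool of short reads, with no record of the genome or position from which each one came. Before designing an assembler, one should know how long the reads must be for the pool to determine the genomes at all.

For a single genome of $N$ IID letters, the answer is $2\log N/H_2$ to first order, where $H_2$ is the R\'enyi entropy of order two \cite{AMRW,DFS,MBT}. Herring \cite{Herring} posed the problem for $M$ genomes. For a common letter distribution, the two theorems of \cite{Herring} place the critical length between $\log(MN)/H_2$ and $2\log(MN)/H_2$. The best later result we know is due to Levick and Shomorony \cite{LS}, who treat uniform binary letters, $M=N^\alpha$, and reads of length $\beta\log_2N$. They prove that reconstruction succeeds with high probability if $\beta>\max(2\alpha+1,\alpha+2)$, and that it fails with probability bounded away from zero if $\beta<\max(2\alpha+1,\alpha+\frac32)$. They leave open the region in between, which is nonempty for $\alpha<1$, and the extension to other distributions.

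This paper makes three contributions. First, we prove identifiability at shorter read lengths than in \cite{Herring}, under the same assumptions on the distributions (Theorem \ref{Thm1}). Second, we prove non-identifiability at longer read lengths than in \cite{Herring} or \cite{LS} (Theorem \ref{Thm2}). The ambiguities used in those papers involve two genomes, whereas our main ones rearrange a growing number of genomes simultaneously. Third, the two theorems match for every common nondegenerate letter distribution when $\log M=o(N)$. In particular, reconstruction is impossible throughout the interior of the region left open in \cite{LS}.

Section \ref{sect2} gives the model and the statements, and Section \ref{sect3} collects some tools. The two theorems are proved in Sections \ref{sect4} and \ref{sect5}. Section \ref{sect6} lists what remains open.

\section{Problem formulation and main results}\label{sect2}

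\subsection{Probabilistic formulation}
We use the model of \cite{Herring}. Fix a finite alphabet $\cA$. A \emph{metagenomics problem} is a tuple $(M,N,L,P)$, where $L\le N$ and $P=(p^1,\dots,p^M)$ is a list of distributions on $\cA$. The \emph{sample} $X=(X^1,\dots,X^M)$ consists of independent genomes, and $X^m$ has $N$ IID letters with law $p^m$. Its \emph{reads} are its $M(N-L+1)$ subwords of length $L$, taken as a multiset. Subwords are always contiguous. Write $[X]$ for the set of reorderings of the genomes of $X$. The sample is \emph{identifiable} if every list of $M$ words of length $N$ with the same reads lies in $[X]$. We denote this event by $I$.

Limits are taken along a sequence of problems, whose index we suppress. All four parameters may vary along the sequence. Logarithms are natural, and
\[
a=\log M,\qquad b=\log N .
\]

Let $H$ be Shannon entropy and $D(\cdot\|\cdot)$ relative entropy. The R\'enyi entropies are $H_\theta(p)=\frac1{1-\theta}\log\sum_\sigma p(\sigma)^\theta$ and $H_\infty(p)=-\log\|p\|_\infty$. For $0\le s\le1$ and $x,u\ge0$, put
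\[
\Phi(s)=\Phi_p(s)=-\log\|p\|_{1/(1-s)},\qquad J(x,u)=\max_{0\le s\le1}\bigl(x\Phi(s)-su\bigr).
\]
Thus $\Phi(0)=0$, and $\Phi(s)=sH_{1/(1-s)}(p)$ for $s>0$. If $p$ is nondegenerate, that is, $H_2(p)>0$, define
\[
\lambda_1=\frac{2a+b}{H_2(p)},\quad
\lambda_2=\frac{a+2b}{2H_\infty(p)},\quad
\lambda_3=\frac{a+3b}{2H_3(p)},\quad
\lambda_4=\inf_{0<s\le1/2}\frac{b+sa}{\Phi(s)} .
\]
Let $\lambda_5$ be the supremum of $x+y$ over all integers $r\ge2$ and reals $x,y,u,v\ge0$ such that
\begin{equation}\label{eq:l5}
v\ge b/r,\qquad u+v+r\bigl(J(x,u)+2J(y,v)-b\bigr)_+\le a,
\end{equation}
with $\sup\varnothing=0$. The \emph{critical read length} is
\[
L_c(p)=L_c(p;a,b)=\max(\lambda_1,\dots,\lambda_5).
\]

The formula often simplifies. Let $\hat p$ be the distribution proportional to $p^2$, and call $p$ \emph{balanced} if $D(\hat p\|p)\le H(\hat p)$. Lemma \ref{lem:simple} shows that
\begin{equation}\label{eq:simple}
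L_c(p)=\frac{\log\bigl(MN\max(M,N)\bigr)}{H_2(p)}\qquad\text{if $M\ge N$ or $p$ is balanced.}
\end{equation}
Uniform distributions are balanced. So is every distribution on four letters with $\|p\|_\infty\le1/2$.

\subsection{Identifiability result}

\begin{thm}\label{Thm1}
Consider a sequence of metagenomics problems and constants $H_*,\epsilon>0$ such that
\begin{enumerate}
\item $N\to\infty$,
\item $H_2(p^m)\ge H_*$ for all $m$, and
\item one of the following holds:
\begin{enumerate}
\item $L\ge(1+\epsilon)\log\bigl(MN\max(M,N)\bigr)/\min_mH_2(p^m)$;
\item $p^1=\dots=p^M=p$ and $L\ge(1+\epsilon)L_c(p)$.
\end{enumerate}
\end{enumerate}
Then $\PP(I)\to1$.
\end{thm}

Hypotheses (1) and (2) are those of \cite[Theorem 1]{Herring}. Condition (3a) replaces the quantity $2\log(MN)$ in that theorem by $2\log(MN)-\log\min(M,N)$. For uniform binary letters and $M=N^\alpha$, it is the sufficient condition of \cite{LS}. For a common distribution, condition (3b) never asks for more than (3a).

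\subsection{Non-identifiability result}

\begin{thm}\label{Thm2}
Consider a sequence of metagenomics problems and constants $H_*,\epsilon>0$ such that
\begin{enumerate}
\item $N\to\infty$ and $\log M=o(N)$,
\item $H_2(p^m)\ge H_*$ for all $m$, and
\item $L\le(1-\epsilon)\min_mL_c(p^m)$.
\end{enumerate}
Then $\PP(I)\to0$.
\end{thm}

The threshold in \cite[Theorem 2]{Herring} is at most $\log(MN)/\max_mH_2(p^m)$, so the term $\lambda_1$ already covers that result. Each term of $L_c$ corresponds to one source of ambiguity. Below $\lambda_1$, two genomes share a word at the same position. The term $\lambda_2$ comes from two long runs of a letter in one genome, and $\lambda_3$ from three copies of a word in one genome. Below $\lambda_4$, typical genomes can be crossed over with one another in so many ways that some combination preserves all their lengths. The term $\lambda_5$ describes the same effect within a rare subpopulation, whose members each carry $r$ words of unusual composition.

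Together, the two theorems give the following.

\begin{cor*}
Suppose that all genomes have a fixed nondegenerate distribution $p$, that $N\to\infty$, and that $\log M=o(N)$. For every $\epsilon>0$,
\[
\PP(I)\to\begin{cases}1&\text{if }L\ge(1+\epsilon)L_c(p),\\0&\text{if }L\le(1-\epsilon)L_c(p).\end{cases}
\]
\end{cor*}

In \cite{LS} the reads are observed without multiplicities, which can only make reconstruction harder. By \eqref{eq:simple}, reconstruction in that model fails with probability tending to one whenever $\beta<\max(2\alpha+1,\alpha+2)$. Hence the sufficient condition of \cite{LS} is sharp.

Theorem \ref{Thm2} may also be applied to part of a sample. It follows that (3a) is sharp for a mixed community with $\log M=o(N)$, provided that $M^{1-o(1)}$ of the genomes have balanced distributions with $H_2$ within $o(1)$ of the minimum.

\section{Background, notation, and preliminary results}\label{sect3}

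We write whp for ``with probability tending to one''. Distributions denoted $q$ or $q'$ are supported within the support of $p$, and $D(q)=D(q\|p)$. Nonnegativity of relative entropy gives the standard formula
\begin{equation}\label{eq:var}
\Phi(s)=\min_q\bigl(sH(q)+D(q)\bigr).
\end{equation}
For $s<1$, the minimum is attained at $q\propto p^{1/(1-s)}$. Hence $\Phi$ is concave and nondecreasing. The function $J$ is nonnegative, jointly convex, nonincreasing in $u$, and $(\log|\cA|)$-Lipschitz in $x$. Both functions are jointly continuous in $p$ and their arguments. Directly from the definition,
\begin{equation}\label{eq:JJ}
(x+y)\Phi(s)\le s(u+v)+J(x,u)+2J(y,v).
\end{equation}

\begin{lemma}\label{lem:dual}
We have $J(x,u)=\min\{xD(q):xH(q)\le u\}$.
\end{lemma}
\begin{proof}
The function $H(q)+D(q)=-\sum q\log p$ is linear in $q$, so $sH(q)+D(q)$ is convex in $q$. The minimax theorem gives $J(x,u)=\min_q[xD(q)+(xH(q)-u)_+]$. If a minimizer has $xH(q)>u$, move it towards the point mass at a most likely letter until $xH(q)=u$. This does not increase $H+D$, so the result is again a minimizer.
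\end{proof}

\begin{lemma}\label{lem:simple}
Each of $\lambda_2,\dots,\lambda_5$ is at most $(a+2b)/H_2(p)$, and \eqref{eq:simple} holds. A distribution on four letters with $\|p\|_\infty\le1/2$ is balanced.
\end{lemma}
\begin{proof}
For $\lambda_2$ and $\lambda_3$, use the monotonicity of $\Phi$. For $\lambda_4$, take $s=1/2$. Condition \eqref{eq:l5} gives $J(x,u)+2J(y,v)\le b+(a-u-v)/2$, so \eqref{eq:JJ} with $s=1/2$ bounds $\lambda_5$. This proves \eqref{eq:simple} when $a\ge b$.

Suppose that $a\le b$ and $p$ is balanced. Then $(b+sa)/(D(\hat p)+sH(\hat p))$ is nonincreasing in $s$. By \eqref{eq:var}, it is at most $(b+sa)/\Phi(s)$, with equality at $s=1/2$. So $\lambda_4=(a+2b)/H_2(p)$.

On four letters, $\|p\|_\infty\le1/2$ implies $\|\hat p\|_\infty\le3/4$. Then $H(\hat p)\ge H(\frac34,\frac14)>\frac13\log4$, while $H(\hat p)+2D(\hat p)=H_2(p)\le\log4$.
\end{proof}

Our identifiability proof is an encoding argument; see \cite{MMR} for the method. A \emph{description} of a sample is a sequence of choices that determines it. Each choice is made from a list whose entries carry weights with sum at most one. The list and the weights may depend only on earlier choices and on auxiliary randomness independent of the sample. The \emph{cost} of a choice is minus the logarithm of its weight. The \emph{gain} of a sample $X$ of positive probability is $-\log\PP(X)$ minus its expected total cost.

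\begin{lemma}\label{lem:code}
If one scheme of descriptions gives every sample in a set $\cB$ a gain of at least $G$, then $\PP(\cB)\le e^{-G}$.
\end{lemma}
\begin{proof}
For each value of the randomness, $\sum_{X\in\cB}e^{-\mathrm{cost}(X)}\le1$. By Jensen's inequality, the same holds for the expected costs.
\end{proof}

We compute gains letter by letter, and then subtract all other costs. A letter written with its own distribution $p$ as weights gains zero. This is how we write all letters not otherwise mentioned. Two further rules follow from the definition of $\Phi$.
\begin{enumerate}[label=(R\arabic*)]
\item Suppose a letter is supplied by other choices with probability at least $s$, and is otherwise written with weights proportional to $p^{1/(1-s)}$. Then it gains at least $\Phi(s)$.
\item Suppose $t$ letters with law $p$ are known to be equal, and are written once with weights proportional to $p^t$. Then together they gain $t\Phi(1-1/t)=-\log\sum p^t$.
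\end{enumerate}

For non-identifiability we need a birthday estimate.

\begin{lemma}\label{lem:birthday}
Split $2K$ independent random words into two families of size $K$. Suppose each word takes each value in a set $\cW$ with probability at least $\theta/|\cW|$, and let $\mu=K^2\theta^2/|\cW|$. Then the families share a word with probability at least $(1+\mu^{-1/2})^{-2}$.
\end{lemma}
\begin{proof}
Discard words at random, so that each value in $\cW$ is kept with probability exactly $\theta/|\cW|$ and no other value is kept. The number $Y$ of matching pairs has mean $\mu$, and
\[
\EE Y^2\le\mu^2+2K^3\theta^3/|\cW|^2+\mu\le(\mu+\sqrt\mu)^2 .
\]
Now use $\PP(Y>0)\ge(\EE Y)^2/\EE Y^2$.
\end{proof}

\section{Proof of identifiability result}\label{sect4}

As in \cite{LS}, we examine the genomes on which two reconstructions differ. We show that the coincidences among these genomes give the sample an unexpectedly cheap description.

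We refer to (3a) and (3b) as cases (a) and (b). Assume $\epsilon\le1$. In case (b), assume also that $a\le b$, since otherwise \eqref{eq:simple} puts us in case (a). Write the hypothesis as $L\ge(1+\epsilon)\Lambda$, and set $\ell=\lceil(1+\epsilon/2)\Lambda\rceil$. Then $\ell\asymp a+b$, and $\ell\le L-1$ eventually. Put $\Psi=\ell\Phi$.

In case (a), let $\eta=\epsilon(a+b)/4$ and $s_0=1/2$. In case (b), let $\eta=\epsilon b/4$. In both cases $\eta\asymp\ell$, and we set $b'=b+\eta$. The function $L_c$ is homogeneous in $(a,b)$ and nondecreasing in $a$, so in case (b)
\begin{equation}\label{eq:above}
\ell>L_c(p;a,b').
\end{equation}
Thus in both cases there is $s_0\in(0,1/2]$ such that every $p^m$ satisfies
\begin{equation}\label{eq:basic}
\Psi(1/2)\ge a+b'/2,\qquad \Psi(s_0)\ge b'+s_0a .
\end{equation}
All error terms below are uniform over samples.

\subsection{Regular samples}
A \emph{window} is an occurrence of a subword of length $\ell$. Distances between windows are distances between their starting positions. A \emph{source} of a window is a different window spelling the same word, and a window with a source is \emph{repeated}. Given the position of a source, a window is determined by the letters outside it, even if the two overlap. So, conditionally on those letters, a window of $X^m$ matches a prescribed source with probability at most $\|p^m\|_\infty^\ell$.

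Call a sample \emph{regular} if it has the following properties.
\begin{enumerate}[label=(G\arabic*)]
\item The first and last windows of each genome are not repeated.
\item For every $g$, each set of $g$ genomes contains at most $4\ell^2g$ windows with a source in that set.
\item In case (b), no genome has two repeated windows at a distance in $[\ell,2\ell)$.
\end{enumerate}

\begin{lemma}\label{lem:regular}
The sample is regular whp.
\end{lemma}
\begin{proof}
(G1). Let $\rho=\max_m\|p^m\|_2^\ell$, so that $\rho\le e^{-a-b'/2}$. By the Cauchy--Schwarz inequality, two disjoint windows agree with probability at most $\rho^2$. So (G1) fails with probability at most $2M(MN\rho^2+2\ell\rho)=o(1)$.

(G2). Suppose a set of $g$ genomes violates (G2). Among its windows with a source in the set, choose a maximal family in which any two in the same genome are at distance at least $2\ell$. Its size $n$ exceeds $\ell g$. Naming $g$, $n$ and the genomes costs $O(n)$. Naming the chosen positions costs at most $n(b+\log(g/n)+1)$.

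Write all other letters, and then fill in the chosen windows in random order. A source overlaps at most one chosen window. Hence, with probability at least $1/2$, a chosen window can be copied from its source when its turn comes. Thin this event to probability $s_0$, and use one bit to say whether the window is copied. By maximality, a source has at most $4\ell n$ possible positions. By (R1), the gain per chosen window is at least
\[
\min_m\ell\Phi_{p^m}(s_0)-b-\log(g/n)-s_0\log(4\ell n)-O(1)\ge\eta-o(\ell).
\]
Here we used \eqref{eq:basic} and $s_0\log n\le s_0a+\log(n/g)$. Lemma \ref{lem:code} applies.

(G3). Put $t=s_0/(1-s_0)\le1$ and $\zeta=\sum p^{1+t}$. By \eqref{eq:above} and \eqref{eq:basic}, each of $(MN)^t\zeta^\ell$, $\|p\|_2^\ell$ and $\|p\|_\infty^\ell$ is at most $e^{-b'}$. For a random word $W$ of length $\ell$, with $p(W)$ denoting its probability, it follows that
\begin{equation}\label{eq:far}
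\EE\min\bigl(1,MNp(W)\bigr)\le(MN)^t\zeta^\ell\le e^{-b'} .
\end{equation}
Fix disjoint windows $W_1,W_2$. Call a source \emph{near} if it overlaps $W_1\cup W_2$, and \emph{far} otherwise. There are $O(\ell)$ near positions. Both windows can be repeated in four ways.

If both sources are near, fix their positions. The resulting equalities group at least $2\ell$ letters into classes of size at least two. A class of size $j\ge2$ is constant with probability at most $\|p\|_2^j$. This case has probability $O(\ell^2e^{-2b'})$.

If $W_1$ has a far source and $W_2$ a near one, condition on the letters outside $W_2$ and use \eqref{eq:far}. This gives $O(\ell e^{-2b'})$, as does the reverse situation.

If the sources are far and disjoint, condition on $W_1,W_2$ and use \eqref{eq:far} twice. This gives $e^{-2b'}$.

Finally, suppose the sources are far and overlap in $j$ letters. Up to order, $W_1=uz$ and $W_2=zv$ with $|z|=j$, and $uzv$ occurs outside both. The probability is at most
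\[
\sum_{u,z,v}p(uz)p(zv)\bigl(MNp(uzv)\bigr)^t\le(MN)^t\zeta^\ell\cdot\zeta^{\ell-j}\|p\|_\infty^j\le e^{-2b'} .
\]

There are at most $MN\ell\le\ell e^{2b}$ pairs to consider, so (G3) fails with probability $O(\ell^3e^{-2\eta})$.
\end{proof}

\subsection{Comparing two reconstructions}
View a genome as a walk whose vertices are its windows and whose \emph{edges} are its subwords of length $\ell+1$. A \emph{rival} of $X$ is a sample $X'\notin[X]$ with the same multiset of edges.

Under (G1), the $M$ initial words of length $L-1$ are distinct, and none is a suffix of a read. So a sample with the same reads has the same initial words, and hence the same edges. It therefore suffices to show that whp $X$ has no rival.

Let $X$ be regular with a rival $X'$. Discard their common genomes. Let $g\ge1$ be the number left in each, and put $\gamma=\log g$. A \emph{cut} divides each remaining walk alternately into \emph{gaps} and \emph{stretches}, starting and ending with a gap. A stretch may be a single window. We require that the gaps of $X$ be matched with identical gaps of $X'$, first gaps with first gaps and last with last. We also require that interior gaps have at least $\ell$ edges, so that different stretches share no letter position. Each genome contains a stretch, since otherwise it would be common to both samples.

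Let $U_1,\dots,U_n$ be the stretches of $X$, and let $A_i$ and $B_i$ be the first and last windows of $U_i$. Let $U_i'$ be the stretch of $X'$ that follows the gap preceding $U_i$. Define a permutation $\pi$ by requiring that $U_i'$ and $U_{\pi(i)}$ be followed by the same gap. Thus $U_i'$ runs from the word $A_i$ to the word $B_{\pi(i)}$. The two families of stretches have the same multiset of edges.

\begin{lemma}\label{lem:cut}
There is a cut with the following properties, which also hold with $X$ and $X'$ interchanged.
\begin{enumerate}[label=(C\arabic*)]
\item The stretches of $X$ contain at most $4\ell^3g$ windows in all.
\item If $\pi(i)=i$, then $U_i\ne U_i'$.
\item Every $A_i$ and every $B_i$ has a source inside a stretch of $X$.
\item In case (b), if $X'$ is also regular, then every stretch has fewer than $\ell$ edges.
\end{enumerate}
\end{lemma}
\begin{proof}
Match the edges of $X$ with equal edges of $X'$. By (G1), first edges are matched with first edges and last with last. Break the walks into maximal runs of edges that are consecutive in both samples. Every break point in $X$ has a source among the $g$ genomes, namely the start of the run that comes next in $X'$. The same is true with the samples interchanged.

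Take as gaps the first runs, the last runs, and the runs with at least $\ell$ edges. Consecutive break points in a stretch are at distance less than $\ell$. So (G2) gives (C1), and (G3) gives (C4).

Now apply the following operations for as long as possible. If $U_i$ and $U_i'$ begin with the same edge, or $U_{\pi(i)}$ and $U_i'$ end with the same edge, move that edge into the adjacent gap. If $\pi(i)=i$ and $U_i=U_i'$, merge this stretch with its two gaps. At the end (C2) holds.

If $U_i'$ has an edge, its first edge occurs in a stretch of $X$, but not at the start of $U_i$. This gives a source for $A_i$. If $U_i'$ has no edge, then $B_{\pi(i)}$ spells the same word as $A_i$, and it is a different window by (C2). The argument for $B_i$ is symmetric.
\end{proof}

We use three conventions in describing $X$. First, by (C1), it costs $O(n\log\ell)$ to name $g$, $n$, the number of stretches in each genome, and the lengths of all $U_i$ and $U_i'$. We absorb this into an error term $o(n\ell)$, together with any other cost of $o(\ell)$ per stretch. Second, naming a set of $g_0\le g$ genomes costs at most
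\begin{equation}\label{eq:genomes}
g_0\log(eM/g_0)+O(g)\le g_0(a-\gamma)+O(g).
\end{equation}

Third, we fill in the stretches in a uniformly random order. In each stretch, a fair coin designates one of $A_i,B_i$. Fix sources as in (C3). An end window is \emph{available} if its source is in an earlier stretch, or if it is designated and its source is in its own stretch. This has probability $1/2$. Any collection of available windows can be copied. Indeed, within a stretch we first copy from earlier stretches, then write the letters that lie in no copied window, and finally copy from the stretch itself. By thinning, each end window can be copied with any prescribed probability up to $1/2$. By (C1), a pointer to its source costs at most $\gamma+o(\ell)$.

\begin{proof}[Proof of Theorem \ref{Thm1} in case (a)]
Let $X$ be regular with a rival. Put $\varphi=\min_m\ell\Phi_{p^m}(1/2)$, so that
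\[
\varphi\ge\max(a+b/2,\ b+a/2)+\eta/2 .
\]
Suppose $U_i'$ is the only stretch in its genome. Call $i$ a \emph{loop} if $\pi(i)=i$, and a \emph{link} otherwise. For a loop, $U_i$ and $U_i'$ have equal lengths and equal end windows. So $A_i$ and $B_i$ are disjoint by (C2).

For a link, the genome containing $U_i'$ has length $N$, so the position of $U_i$ determines that of $U_{\pi(i)}$. We may then name $\pi(i)$, at cost $\gamma+o(\ell)$, in place of a position, at cost $b$. The arrows $i\to\pi(i)$ of the links form disjoint paths and cycles, so at least half of them can be used together. We use them if $\gamma\le b$, and use none otherwise. In either event we save at least $(b-\gamma)/2$ per link, up to the error term.

Name the genomes and the positions of the stretches in this way. Copy each $A_i$, and also $B_i$ for each loop, with probability $1/2$. Each such window gains at least $\varphi-\gamma/2$ after paying for its pointer. Distribute the total gain among the genomes of $X'$. A genome with $r\ge2$ stretches, a loop, and a link receive, respectively,
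\begin{align*}
r(\varphi-\gamma/2-b)-(a-\gamma)&\ge r\eta/2,\\
2(\varphi-\gamma/2)-b-(a-\gamma)&\ge\eta/2,\\
(\varphi-\gamma/2)-b-(a-\gamma)+(b-\gamma)/2&\ge\eta/2 .
\end{align*}
The gain is therefore at least $n(\eta/2-o(\ell))$. Lemmas \ref{lem:code} and \ref{lem:regular} finish the proof.
\end{proof}

\subsection{A common distribution}
We turn to case (b). Put $\tau=b'+a/2$. Then
\begin{equation}\label{eq:four}
\Psi(1)\ge\tau,\quad\Psi(\tfrac23)\ge b'+\tfrac a3,\quad\Psi(\tfrac12)\ge b'+\tfrac a4\ge\tfrac34\tau,\quad\Psi(\tfrac14)\ge\tfrac12\tau .
\end{equation}
The first two bounds come from $\lambda_2$ and $\lambda_3$ in \eqref{eq:above}. The third holds by concavity, since $\Psi(s)\ge b'+sa/2$ at $s=s_0$ and at $s=2/3$. For the fourth, use $\Psi(\frac14)\ge\Psi(s_0)/(4s_0)$ if $s_0\ge\frac14$, and $\Psi(\frac14)\ge b'$ otherwise.

Suppose that $X$ and its rival $X'$ are both regular, and take a cut as in Lemma \ref{lem:cut}. Form a bipartite multigraph on the $2g$ genomes, in which each gap joins the two genomes containing it. The permutation $\pi$ preserves its components. The first gaps form a perfect matching, so a component $K$ contains the same number $g_K$ of genomes from each sample. Hence it contains the same number $n_K$ of stretches from each, with the same total length.

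There are $n_K+g_K$ gaps in $K$. Given $\pi$ and the lengths of the stretches, we know the sum of the gap lengths at every vertex. So the lengths on a spanning tree are determined by the others. The positions of the stretches of $X$ in $K$ therefore cost at most
\begin{equation}\label{eq:positions}
(n_K-g_K+1)\,b .
\end{equation}
Call $K$ \emph{small} if $n_K\le\ell$, and \emph{large} otherwise.

For a word $z$, possibly empty, let $\nu(z)$ count the stretches among $U_1,\dots,U_n$, $U_1',\dots,U_n'$ that contain $z$. If $\nu(z)\ge1$, put $k(z)=\lfloor\min(\gamma,\log\nu(z))\rfloor$. Then $\log\nu(z)=k(z)+o(\ell)$. Call $z$ \emph{frequent} if $\nu(z)\ge\ell^3$.

Since $\sum_z\nu(z)\le8n\ell^2$, there are at most $8n/\ell$ frequent words. A table of these words and their values of $\nu$ costs $O(n)$, and we put it at the start of the description. Using weights $\nu(z)/(8n\ell^2)$, we can then name a frequent word $z$ at cost $\gamma-k(z)+o(\ell)$.

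\begin{lemma}\label{lem:small}
The genomes, stretch positions and stretch letters of $X$ in the small components can be described with gain at least $\sum_{K\text{ small}}n_K\eta/2-o(n\ell)$.
\end{lemma}
\begin{proof}
Name a set containing one genome from each small component, using \eqref{eq:genomes}. Name the other genomes at cost $a$ each. Then name $\pi$ on each $K$, at cost $n_K\log\ell$. With \eqref{eq:positions}, the cost charged to $K$ is
\begin{equation}\label{eq:charge}
n_Kb+(a-\gamma)-(g_K-1)(b-a).
\end{equation}

\emph{Forced equalities.} Give each $A_i$ and each $B_i$ in $K$ its own $\ell$ slots, one for each letter. Join a slot of $A_i$ to a slot of $B_i$ in red if they are the same position of $U_i$. Join a slot of $A_i$ to a slot of $B_{\pi(i)}$ in blue if they are the same position of $U_i'$. The slots split into alternating paths and circuits. Each represents some number $t$ of letters of $X$ that are known to be equal. By (C4), every letter of the stretches is represented.

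The total lengths of the $U_i$ and the $U_i'$ in $K$ agree, so there are equally many red and blue joins, say $E$ of each. There are $2n_K\ell-E$ letters and $2n_K\ell-2E$ paths. Hence
\begin{equation}\label{eq:slots}
\sum_{\text{paths}}(t-\tfrac12)+\sum_{\text{circuits}}t=n_K\ell .
\end{equation}

Consider a cycle of $\pi$ of length $j$ through $i$. Following the joins once around it acts on an interval of slots of $A_i$ as a translation. Circuits occur only if this translation is the identity. So the circuits over this cycle all have $t=j$. They spell a word $z$, possibly empty, that is contained in every end window of the cycle. If $j=1$, then $z$ is empty. Otherwise $U_i$ and $U_i'$ would have equal lengths, and so would be equal by (C4), contrary to (C2). Call the cycle \emph{thin} if $z$ is nonempty and not frequent.

\emph{The letters.} Write the paths with $t\ge2$ by (R2). By \eqref{eq:four}, each gains at least
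\[
2\Phi(\tfrac12)+(t-2)\Phi(1)\ge(t-\tfrac12)\tau/\ell .
\]
Write the word $z$ of each thin cycle by (R2), gaining $j|z|\Phi(1-1/j)$. Name any other nonempty $z$ from the table, at cost $\gamma-k(z)$. Its $j|z|$ letters then gain at least $\tau/\ell$ each.

The remaining letters have $t=1$. Fill them in by copying each end window with probability $1/4$. By (R1), each gains at least $\Phi(\frac14)\ge\tau/(2\ell)$. A source lies in the current stretch or in an earlier one that contains the known word $z$. So a pointer costs only $k(z)+o(\ell)$, and the pointers of a cycle have expected cost $jk(z)/2$.

For a thin cycle, $k(z)=o(\ell)$. For any other cycle, the pointers and the table together cost at most $j\gamma/2$, because $j\ge2$ whenever the table is used. By \eqref{eq:slots} and $|z|\le\ell$, the net gain from the letters of $K$ is at least a sum over its cycles. A thin cycle contributes $j\min(\tau,\Psi(1-1/j))$ to this sum, and any other cycle contributes $j(\tau-\gamma/2)$.

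\emph{The balance.} Define the \emph{surplus} of a cycle as its contribution minus $j(b+\eta/2)$. If the cycle is not thin, its surplus is at least $j(a-\gamma)/2$. If it is thin, then \eqref{eq:basic}, \eqref{eq:four} and $a\le b$ show that its surplus is at least $j\max(a/4,a-b/2)$, and at least $ja/3$ when $j\ge3$. In either case the surplus is at least
\[
\tfrac12(a-\gamma)\ \text{ for all }j,\qquad(a-\gamma)-(b-a)\ \text{ if }j\ge2,\qquad a-\gamma\ \text{ if }j\ge3 .
\]
By \eqref{eq:charge}, we need a total surplus of $(a-\gamma)-(g_K-1)(b-a)$. If $g_K\ge2$, some cycle has $j\ge2$, which suffices.

If $g_K=1$, it suffices to exclude that $\pi$ is a single cycle of length one or two on $K$. With length one, $U_i$ and $U_i'$ would have equal lengths, which we have already excluded. With length two, the genome of $X'$ would pass from the first gap to the last and omit the middle one. This is impossible.
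\end{proof}

On large components, naming $\pi$ directly is too expensive. Let $d=\lceil\sqrt\ell\,\rceil$, and call words of length $\ell-d$ \emph{short}. A stretch $U$ of either sample is \emph{dense} if it contains a frequent short word. Its \emph{core} $z$ is the overlap of the leftmost and rightmost occurrences of frequent short words in $U$. The core may be empty, and it is frequent. Put $k(U)=k(z)$ and
\[
c(U)=J\bigl(|z|,\gamma-k(z)\bigr)+2J\bigl(\ell-|z|,k(z)\bigr).
\]
By \eqref{eq:JJ} and \eqref{eq:basic}, $c(U)\ge b'$. If $U$ is not dense, put $k(U)=0$.

\begin{lemma}\label{lem:dense}
Given the table, the letters of a dense stretch $U$ can be written with gain at least $c(U)-o(\ell)$. Given the letters of all stretches of $X$, the value $\pi(i)$ can be named at cost at most $k(U_i')+o(\ell)$.
\end{lemma}
\begin{proof}
Name $k=k(U)$ and the locations of the two short words defining the core $z$. With probability $s$, name $z$ from the table, and otherwise write it as in (R1). At most $4\ell^2\nu(z)$ frequent words contain $z$. So each of the two short words can now be named at cost $k+o(\ell)$. Do so with probability $s'$, and otherwise write its $\ell-d-|z|$ remaining letters as in (R1). The gain is at least
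\[
|z|\Phi(s)-s(\gamma-k)+2\bigl((\ell-|z|)\Phi(s')-s'k\bigr)-o(\ell).
\]
Optimizing over $s$ and $s'$ proves the first claim.

For the second, number the windows of $U_i'$ by $0,\dots,h$, where $h<\ell$. Number its short words in the same way, so that window $x$ contains short words $x,\dots,x+d$. Every window of $U_i'$ occurs in a stretch of $X$. Suppose a known window shares a subword $w$ with another window. We can \emph{move} to the latter by pointing to its occurrence in a stretch containing $w$, at cost $\log\nu(w)+O(\log\ell)$. When moving to window $h$ we point to $B_{\pi(i)}$, which reveals $\pi(i)$.

Start from window $0$, which is $A_i$. An ordinary move goes from $x$ to $\min(x+d,h)$ through the short word $x+d$. If $U_i'$ is not dense, use only ordinary moves, and make at least one. Otherwise let $x_1\le x_2$ index its first and last frequent short words. Make ordinary moves while $x+d<x_1$. Then move through the core to window $\min(x_2,h)$, and continue to $h$ by ordinary moves. There are $O(\sqrt\ell)$ ordinary moves. None uses a frequent word, so each costs $O(\log\ell)$. The move through the core costs $k(U_i')+o(\ell)$.
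\end{proof}

For a genome of $X$ with $r\ge0$ dense stretches, define
\[
S=a-\gamma-\sum_U\bigl(c(U)-b'\bigr),\qquad T=a-\gamma-b+\sum_U\bigl(b+k(U)-c(U)\bigr),
\]
where the sums run over these stretches. The next lemma is where $\lambda_5$ enters.

\begin{lemma}\label{lem:slack}
If $S\ge0$, then $T\le-r\eta/2$. If $S<0$, then $T\le rb$.
\end{lemma}
\begin{proof}
We have $T=S+\sum_Uk(U)-b-r\eta$ and $k(U)\le\gamma\le a\le b$. This gives the second claim. Since $S\le a-\gamma$, it also gives the first when $r\le1$.

Let $r\ge2$ and $S\ge0$. Let $x$ be the average length of the cores and $\bar k$ the average of the $k(U)$. Put $y=\ell-x$, $u=\gamma-\bar k$ and $v=\bar k+S$. By convexity and monotonicity, $r(J(x,u)+2J(y,v))\le\sum_Uc(U)$. Since each $c(U)\ge b'$,
\[
u+v+r\bigl(J(x,u)+2J(y,v)-b'\bigr)_+\le\gamma+S+\sum_U\bigl(c(U)-b'\bigr)=a .
\]
As $x+y=\ell$, \eqref{eq:above} forces $v<b'/r$. Thus $S+\sum_Uk(U)\le rv<b'$, and $T<\eta-r\eta\le-r\eta/2$.
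\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm1} in case (b)]
Let $\cB$ be the set of regular samples $X$ that have a regular rival and a cut as in Lemma \ref{lem:cut} with
\begin{equation}\label{eq:sym}
\sum_ik(U_i')\le\sum_ik(U_i),
\end{equation}
where $i$ runs over the large components. By symmetry, at least one of any two regular rivals lies in $\cB$. We show that $\PP(\cB)\to0$. For $X\in\cB$, fix such a rival and cut. Let $n_0$ count the dense stretches in those genomes of $X$ that lie in large components and have $S<0$.

Suppose first that $n_0>n\eta/(8b)=\epsilon n/32$. Name only these genomes, using \eqref{eq:genomes}. Name the positions of their dense stretches at cost $b$ each, and write those stretches by Lemma \ref{lem:dense}. A genome with $r$ dense stretches gains $r\eta-S$. The total gain is at least $n_0\eta-o(n\ell)$.

Suppose next that $n_0\le n\eta/(8b)$. Treat the small components by Lemma \ref{lem:small}. In the large components, name the genomes by \eqref{eq:genomes} and write the dense stretches by Lemma \ref{lem:dense}. In each other stretch there, copy $A_i$ with probability $s_0$, which gains at least $\Psi(s_0)-s_0\gamma\ge b'$. All stretches, in small and large components alike, are filled in along the same random order. Once they are known, name $\pi$ on the large components by Lemma \ref{lem:dense}, and then name the positions.

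By \eqref{eq:sym}, we may charge $k(U_i)$ to $U_i$ for naming $\pi$. For a large component $b=O(n_K)$, so \eqref{eq:positions} amounts to $b$ per stretch less $b$ per genome. Each genome in a large component therefore gains at least $-T$, plus $\eta$ for each stretch that is not dense. By Lemmas \ref{lem:small} and \ref{lem:slack}, the total gain is at least
\[
(n-n_0)\eta/2-n_0b-o(n\ell)\ge n\eta/4-o(n\ell).
\]
Applying Lemma \ref{lem:code} to the two schemes gives $\PP(\cB)\to0$.

It remains to deal with irregular rivals. Let $\cG$ be the set of regular samples outside $\cB$. Then $\PP(\cG)\to1$, and no two members of $\cG$ are rivals. For each class $[X]\subset\cG$ that has a rival, choose the class $[X']$ of one. This map is injective, and its values lie outside $\cG$. By (G1), $X'$ has the same $M$ distinct first windows as $X$. So $X'$ has distinct genomes and the same letter counts as $X$, and the two classes have equal probability. Hence $X$ has a rival with probability at most $2\PP(\cG^c)=o(1)$.
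\end{proof}

\section{Proof of non-identifiability result}\label{sect5}

We may assume $\epsilon<1$. In this section put $\ell=\lceil(1-\epsilon)\min_mL_c(p^m)\rceil$. Then $\ell\ge L$ and $\ell\asymp a+b=o(N)$. A \emph{twin} of $X$ is a sample outside $[X]$ with the same multiset of subwords of every length up to $\ell+1$. It suffices to show that some subcollection of the genomes has a twin whp. We may pass to subsequences in doing so.

Divide the simplex of distributions into $\ell^{O(1)}$ cells of diameter at most $1/\ell$. Keep only the genomes whose distributions lie in a most populated cell. Along a subsequence,
\[
a/\ell\to\alpha,\qquad b/\ell\to\beta,\qquad\alpha+\beta>0,
\]
and the kept distributions converge uniformly to some $p$ with $H_2(p)\ge H_*$. There are $e^{(\alpha+o(1))\ell}$ kept genomes. From now on $\alpha$ and $\beta$ denote these limits, and $\Phi$, $J$, $D$ and $H_\theta$ refer to $p$.

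A \emph{type class} is the set of words with prescribed letter counts. Its words are equally likely under each $p^m$. By Stirling's formula, for each $q$ and for $j\to\infty$ there are type classes $\cW_j(q)\subset\cA^j$ such that, uniformly over the kept genomes,
\[
|\cW_j(q)|=e^{j(H(q)+o(1))},\qquad p^m(\cW_j(q))=e^{-j(D(q)+o(1))}.
\]

Let $R=\lfloor\sqrt N\rfloor$ if $\beta>0$, and $R=\lfloor N/4\rfloor$ otherwise. Let $\cD$ be the event that no word of length $R$ occurs twice. It fails with probability at most $(MN)^2e^{-RH_*/2}=o(1)$.

We begin with moves involving one or two genomes. The transpositions in (i) and (iv) are those of Ukkonen \cite{Ukkonen}. The exchange in (ii) is the one used in \cite{Herring,LS}.

\begin{lemma}\label{lem:local}
There is a twin whp under each of the following conditions:
\begin{enumerate}[label=(\roman*)]
\item $2\beta>H_2$;
\item $\alpha>0$ and $2\alpha+\beta>H_2$;
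\item $\alpha>0$ and $\alpha+2\beta>2H_\infty$;
\item $\beta>0$, $\alpha+3\beta>2H_3$, and $D(q)\ge\beta$ for $q\propto p^3$.
\end{enumerate}
\end{lemma}
\begin{proof}
Cut the genomes into disjoint blocks of length $\ell$.

(i) Divide one genome into eighths. Apply Lemma \ref{lem:birthday} with $\cW=\cW_\ell(\hat p)$ to the blocks of two of them. Here $\mu=e^{(2\beta-H_2+o(1))\ell}\to\infty$. So whp the first and fifth eighths share a block $w$, and the third and seventh share a block $w'$. Exchange the two portions running from $w$ to $w'$. This preserves the subwords of length at most $\ell+1$, and on $\cD$ it changes the genome.

(ii) Split the genomes into two halves. At each block position in the middle third, Lemma \ref{lem:birthday} applies with $\mu=e^{(2\alpha-H_2+o(1))\ell}$. These trials are independent, and $(N/\ell)\min(1,\mu)\to\infty$. So whp two genomes have equal blocks at one of these positions. Exchange their suffixes there. On $\cD$ their prefixes differ and their suffixes differ, so the result is a twin.

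(iii) Let $\sigma$ be a most likely letter, and let $\sigma'\ne\sigma$ have $p(\sigma')>0$. A genome contains $\sigma^\ell\sigma'$ in its first half and $\sigma^{\ell+1}$ in its second half with probability at least $e^{(2\min(0,\beta-H_\infty)-o(1))\ell}$. So whp some genome does. Moving one $\sigma$ from the second run to the first gives a twin.

(iv) The first, third and fifth eighths of a genome each contain a block of $\cW_\ell(q)$ with probability $e^{(\beta-D(q)+o(1))\ell}$. Given this, the first such blocks in the three parts agree with probability $|\cW_\ell(q)|^{-2}$. Since $2H(q)+3D(q)=2H_3$, whp this happens in some genome. Replace its subword $wuwvw$ by $wvwuw$. On $\cD$ the result is a twin.
\end{proof}

Now assume $\alpha,\beta>0$. A crossover between two genomes at unrelated positions changes their lengths. We show that if there are many more combinations of crossovers than vectors of lengths, then some combination restores every length.

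Fix $1\le r\le\ell^2$ and $0\le f\le\ell$, and put $Z=\lfloor N/(8r\ell)\rfloor$. Cut the genomes into blocks of length $\ell+f$. A block consists of a \emph{left flank} of length $f$, a \emph{core} of length $\ell-f$, and a \emph{right flank} of length $f$. Suppose that $r$ blocks are marked in each of $g$ genomes. The $j$th marked block of genome $m$ has index $t_{m,1}+\dots+t_{m,j}$, where the \emph{spacings} $t_{m,j}$ lie in $[Z,2Z)$.

For each $j$, the spacings, left flanks, cores and right flanks form four vectors indexed by $m$. Let $n_j(z)$ count the genomes whose $j$th marked core is $z$, and put
\[
Q=\prod_{j=1}^r\prod_zn_j(z)!\,.
\]
A \emph{crossing word} is a subword of a marked block that has length at most $\ell+1$ and meets both flanks.

\begin{lemma}\label{lem:route}
Suppose that the $4r$ vectors are independent and that each is exchangeable. Suppose also that all crossing words lie in a fixed set of size $V$. Then for every $Q_0>0$,
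\[
\PP(\cD\text{ holds},\ Q\ge Q_0,\text{ and there is no twin})\le N^g(gN+1)^V/Q_0 .
\]
\end{lemma}
\begin{proof}
For each $j$, tag the $g$ spacings by an independent uniform permutation of $\{1,\dots,g\}$. Form an array whose $m$th row lists the tagged spacings, flanks and cores of genome $m$ from left to right. If two rows have the same $j$th core, a \emph{crossover} exchanges everything to the left of those cores. It transposes two entries in each of several independent exchangeable vectors. So it preserves the probability of the array.

Crossovers divide the arrays into classes. A member of a class is specified by choosing, for each $j$ and $z$, a bijection between the $n_j(z)$ pieces ending at core $z$ and the $n_j(z)$ pieces starting there. The pieces are distinguished by their tags or, after the last core, by their rows. So a class has exactly $Q$ members, all equally likely.

Record the $g$ row sums of the spacings, together with the multiset of crossing words. This record takes at most $N^g(gN+1)^V$ values. Given the class, the probability that no other member has the same record as our array is therefore at most $N^g(gN+1)^V/Q$.

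Suppose another member does have the same record. Perform the corresponding crossovers on the genomes themselves. The row sums show that every new genome has length $N$. A crossover can only affect subwords that extend beyond the core on both sides. Those of length at most $\ell+1$ are crossing words, and their multiset is unchanged. Finally, some new genome contains unmarked portions of two different original genomes, each of length at least $(Z-1)\ell\ge R$. On $\cD$ it is not an original genome, so we have a twin.
\end{proof}

We choose the marks one after another. The $j$th \emph{zone} of a genome consists of the $Z$ blocks at distance in $[Z,2Z)$ after the previous mark, or after index $0$ if $j=1$. Each zone lies beyond the preceding one, so its blocks are independent of everything examined before.

\begin{lemma}\label{lem:typical}
If $\alpha,\beta>0$ and $\Phi(s)<\beta+s\alpha$ for all $s\in[0,1/2]$, then there is a twin whp.
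\end{lemma}
\begin{proof}
By \eqref{eq:var} and the minimax theorem, there are $q$ and $\delta>0$ with
\[
D(q)+\delta<\beta,\qquad H(q)+2D(q)+2\delta<\alpha+2\beta .
\]
Take $f=0$, so that $V=0$. Let $r=\ell^2$, and use all $g=e^{(\alpha+o(1))\ell}$ kept genomes. Put $\cW=\cW_\ell(q)$ and
\[
K=\bigl\lfloor\min\bigl(|\cW|^{1/2},e^{(\beta-D(q)-\delta)\ell}\bigr)\bigr\rfloor .
\]
Then $K\ge1$ and $gK^2/|\cW|\to\infty$. The number of blocks of $\cW$ in a zone is binomial with mean $e^{(\beta-D(q)+o(1))\ell}$. By Chernoff's bound, whp each of the $gr$ zones contains at least $K$ of them. We condition on this.

At stage $j$, draw from each zone a uniformly random ordered list of $K$ of these blocks, without replacement. Their words are IID uniform on $\cW$ and independent of their positions. Each single position is uniform on its zone. Mark one block from each list so as to maximize $\prod_zn_j(z)!$, breaking ties uniformly at random. This rule is symmetric in the genomes and ignores the positions. So the spacings are IID uniform and independent of the cores, and Lemma \ref{lem:route} applies.

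A list consists of distinct words with probability at least $1/2$. So, with probability $1-e^{-\Omega(g)}$, at least $g/3$ lists do. These give independent uniform $K$-subsets of $\cW$. Any specified $h=\lceil g/6\rceil$ of them are pairwise disjoint with probability at most
\[
\exp\Bigl(-\tbinom h2K^2/|\cW|\Bigr)=e^{-\omega(g)}.
\]
By a union bound over at most $2^g$ choices, with probability $1-e^{-\omega(g)}$ no $h$ of them are pairwise disjoint. A maximal matching of intersecting lists then has at least $g/12$ pairs, so $\prod_zn_j(z)!\ge2^{g/12}$.

This holds at all $r$ stages whp. Thus $Q\ge2^{g\ell^2/12}$ whp, and $N^g2^{-g\ell^2/12}\to0$.
\end{proof}

\begin{lemma}\label{lem:rare}
Let $\alpha,\beta>0$. Suppose that an integer $r\ge2$ and reals $x,y,u,v\ge0$ satisfy
\[
x+y>1,\quad v\ge\beta/r,\quad C:=J(x,u)+2J(y,v)>\beta,\quad u+v+r(C-\beta)\le\alpha .
\]
Then there is a twin whp.
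\end{lemma}
\begin{proof}
Lemma \ref{lem:dual} gives $q,q'$ with $xH(q)\le u$, $yH(q')\le v$ and $xD(q)+2yD(q')=C$. Divide $x$ and $y$ by their sum. The two entropy bounds remain true, and $xD(q)+2yD(q')$ drops to some $C'<C$. So we can choose $\kappa$ with
\[
u+v<\kappa<\alpha-r(C'-\beta)_+ .
\]
Let $d=\lceil\sqrt\ell\,\rceil$, and choose a multiple $f\le\ell-d$ of $d$ with $f=y\ell+o(\ell)$. Call a block \emph{special} if its core lies in $\cW_{\ell-f}(q)$ and both flanks are concatenations of words from $\cW_d(q')$. A block is special with probability $e^{-(C'+o(1))\ell}$, and all special words are equally likely.

In each genome, mark a uniformly chosen special block in each of $r$ successive zones. Discard the genome if some zone has none. The genomes survive independently, each with probability $e^{-(r(C'-\beta)_++o(1))\ell}$. So whp at least $g=\lceil e^{\kappa\ell}\rceil$ survive. Condition on the set of survivors, and use the first $g$. Their spacings, flanks and cores are independent and uniform, so Lemma \ref{lem:route} applies.

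The number $F$ of possible cores is at most $e^{(u+o(1))\ell}$. A crossing word has at most $f+1$ flank letters, so it meets at most $f/d+3$ of the pieces of length $d$. We may therefore take $V\le e^{(u+v+o(1))\ell}$, and then $(gN+1)^V=e^{o(g)}$. On the other hand, $\prod_zn_j(z)!\ge g!/F^g$ for each $j$. Hence
\[
Q\ge\exp\bigl(g\ell\,(r(\kappa-u)-o(1))\bigr).
\]
Since $r(\kappa-u)>rv\ge\beta$ and $N^g=e^{g\ell(\beta+o(1))}$, the bound in Lemma \ref{lem:route} tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm2}]
Choose one kept genome in each problem. Its distribution eventually satisfies $L_c\ge(1+\epsilon)\ell$. By Lemma \ref{lem:simple}, $\alpha+\beta+\max(\alpha,\beta)>H_2$. If $\alpha=0$ or $\alpha\ge\beta$, apply Lemma \ref{lem:local}(i) or (ii), respectively.

Otherwise $0<\alpha<\beta$. Pass to a subsequence on which a fixed $\lambda_i$ is at least $(1+\epsilon)\ell$. If $i=1$ or $i=2$, apply Lemma \ref{lem:local}(ii) or (iii). If $i=4$, apply Lemma \ref{lem:typical}.

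If $i=3$, let $q\propto p^3$, so that $2H(q)+3D(q)<\alpha+3\beta$. When $D(q)\ge\beta$, apply Lemma \ref{lem:local}(iv). Otherwise the inequality $sH(q)+D(q)<\beta+s\alpha/2$ holds at $s=0$ and at $s=2/3$, and hence in between. Then Lemma \ref{lem:typical} applies by \eqref{eq:var}.

If $i=5$, choose parameters satisfying \eqref{eq:l5} with $x+y\ge(1+\epsilon/2)\ell$. Divide $x,y,u,v$ by $\ell$. The quotients are bounded, so along a subsequence they converge. Denote their limits by the same letters, and put $C=J(x,u)+2J(y,v)$. Note that $x+y>1$. If $C\le\beta$, then \eqref{eq:JJ} gives $(x+y)\Phi(s)\le\beta+s\alpha$, and Lemma \ref{lem:typical} applies. If $C>\beta$, then \eqref{eq:l5} shows that $r$ stays bounded. We may take $r$ constant and apply Lemma \ref{lem:rare}.

Every subsequence thus has a further subsequence along which $\PP(I)\to0$. This proves the theorem.
\end{proof}

\section{Discussion and future work}\label{sect6}

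For a common IID source and $\log M=o(N)$, the critical read length is now known to first order. We close with a remark on the formula and three open problems.

\textit{The Fifth Term}. The term $\lambda_5$ cannot be dropped for general alphabets. Let $a=b/2$. Give two letters probability $1/32$ each, and spread the remaining mass evenly over $t$ further letters. Then $\Phi(s)\le(4+s)\log2$, and for $s>0$ equality holds in the limit $t\to\infty$. In units of $b/(4\log2)$, each of $\lambda_1,\dots,\lambda_4$ has upper limit at most $1$. Taking $r=8$, $y=0$, $u=x\log2$ and $v=b/8$ in \eqref{eq:l5} gives $\lambda_5\ge67/66$ in the same units.

\textit{Mixed Communities}. For unequal distributions, our bounds match under the condition given at the end of Section \ref{sect2}. We do not determine the threshold for every list $P$. Two obstacles are that a rival need not have the same probability as the sample, and that a few genomes of low entropy may share words with very many others.

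\textit{Algorithms}. The reads in \cite[Theorem 1]{Herring} are long enough for greedy assembly. Theorem \ref{Thm1} asserts uniqueness only. It would be useful to know whether a polynomial-time algorithm reaches $L_c(p)$ for every $p$.

\textit{Richer Models}. It remains to find the width of the transition, and to allow Markov sources, incomplete coverage and sequencing errors. Our identifiability proof also uses the exact genome length $N$, and one may ask what changes when that length is known only approximately.

\end{document}
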